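\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\convd}{\stackrel{d}{\to}}
\newcommand{\convP}{\stackrel{P}{\to}}

\begin{document}

\title{Asymptotic normality in linear regression\\ by removing two directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jokubaitis and Leipus found the normal limit of the statistic $\|\X'Y\|_2^2$ in Gaussian linear regression with KMS covariance, when the dimension $p$ grows in proportion to the sample size $n$. We give a short proof of their theorem under the same assumptions. Once the directions $\Sigma\beta$ and $\Sigma^2\beta$ are projected out of the predictors, the fluctuation of the statistic reduces to two independent sums of independent random variables, and Lyapunov's theorem applies to each. We also treat their second theorem, where the centering uses limiting constants. Its pointwise decay assumption on $\beta$ can be dropped, while a rate for the convergence of $p/n$ must be added.

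\medskip
{\small
\noindent{\em MSC}: 60F05, 62E20, 62J05

\noindent{\em Keywords:} linear regression, asymptotic normality, KMS matrix, orthogonal projection}
\end{abstract}

\section{Introduction}

Let the responses $Y=(y_1,\dots,y_n)'$ follow the regression model
\begin{equation}\label{model}
Y=\X\beta+\varepsilon .
\end{equation}
The rows of $\X=(X_1,\dots,X_n)'$ are i.i.d.\ $\N_p(0,\Sigma)$ vectors. The error $\varepsilon$ is independent of $\X$ and has distribution $\N_n(0,\sigma_\varepsilon^2I_n)$ with $\sigma_\varepsilon^2>0$. The parameter $\beta=(\beta_1,\dots,\beta_p)'$ consists of the first $p$ terms of a fixed real sequence. For $\Sigma$ we take the Kac--Murdock--Szeg\H{o} (KMS) matrix
\begin{equation}\label{KMS}
\Sigma=(\rho^{|j-k|})_{j,k=1}^p,\qquad |\rho|<1,
\end{equation}
with the convention $0^0=1$.

\citet{JL} proved that $\|\X'Y\|_2^2$ is asymptotically normal when $p/n\to c\in(0,\infty)$, and computed the limiting variance. (We refer throughout to the arXiv version of their paper.) They start from a variance-gamma representation of $\X'Y$. This leaves a linear and a quadratic form in the same Gaussian vector. To handle the dependence between the two, they prove a limit theorem for noncentral chi-squared variables by cumulants, and verify its conditions by estimating multiple sums of powers of $\rho$.

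Two other approaches to such statistics are known. \citet[Theorem~3]{D12}, see also \citet{D14}, gives a normal approximation in total variation for smooth functions of $(\|Y\|_2^2,\|\X'Y\|_2^2)$ with general $\Sigma$. It rests on the second order Poincar\'e inequality of \citet{C09}, and its application requires moments of the largest eigenvalue of $\X'\X$ and Wishart moment formulas. \citet{HLL} use the same inequality for multivariate responses. \citet{CLM} study a related $U$-statistic in generalized linear models through the limit theorem of \citet{BG}. These methods yield more than we seek here, such as rates of convergence or nonlinear models.

Our aim is a proof that needs only the classical central limit theorem for independent summands. The vector $\X'Y$ has mean $n\mu$, where $\mu=\Sigma\beta$, and the linear part of the fluctuation of its squared norm depends on the data only through $Y$ and $\X\mu$. Projecting $\mu$ out of the predictors makes them independent of $Y$. Projecting out $\Sigma\mu$ as well makes them independent of $\X\mu$. The quadratic part is asymptotically unaffected by the loss of two directions, so no dependence remains to be analyzed.

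Conditioning on $Y$ already underlies the representation in \citet[Proposition~3.1]{JL}. Separating the signal direction from an independent Gaussian remainder is also a standard device (see, e.g., \citealp{PV}). What we add is the removal of the second direction, which we have not seen used for this statistic.

We write $\eqd$ for equality in law, and $\convd$, $\convP$ for convergence in law and in probability. The operator norm of a matrix is $\|\cdot\|$. Constants $C$ do not depend on $n$ or $p$.

Section~\ref{sec:main} states the results. Section~\ref{sec:proj} introduces the projection, and Section~\ref{sec:aux} records two elementary lemmas. The theorems are proved in Section~\ref{sec:proofs} and illustrated in Section~\ref{sec:ex}.

\section{Main results}\label{sec:main}

The centering and the variance are expressed through
\[
\kappa_{r,p}:=\beta'\Sigma^r\beta,\quad r=1,2,3,\qquad
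\sigma_p^2:=\E y_1^2=\kappa_{1,p}+\sigma_\varepsilon^2 .
\]
When $\sum_j\beta_j^2<\infty$, the limits $\kappa_r:=\lim_{p\to\infty}\kappa_{r,p}$ exist and are finite by Lemma~\ref{lem:KMS} below. Put
\[
\sigma^2:=\kappa_1+\sigma_\varepsilon^2,\qquad \tau:=\frac{1+\rho^2}{1-\rho^2}.
\]
We begin with Theorem~2.1 of \citet{JL}.

\begin{Theorem}\label{th:1}
In the model \eqref{model}--\eqref{KMS}, suppose that $\sum_{j=1}^\infty\beta_j^2<\infty$ and that $p=p_n$ satisfies $p/n\to c\in(0,\infty)$ as $n\to\infty$. Then
\begin{equation}\label{clt1}
T_n:=\frac{\|\X'Y\|_2^2-n^2\kappa_{2,p}-pn\sigma_p^2}{n^{3/2}}\ \convd\ \N(0,s^2),
\end{equation}
where
\begin{equation}\label{s2}
s^2=4\kappa_2^2+4\sigma^2(2c\kappa_2+\kappa_3)+2c\sigma^4(c+\tau).
\end{equation}
\end{Theorem}

The next theorem says when the centering can be written with the limiting constants.

\begin{Theorem}\label{th:2}
In the setting of Theorem~\ref{th:1}, suppose also that $\sum_{j>p}\beta_j^2=o(p^{-1/2})$. Then
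\begin{equation}\label{clt2}
\frac{\|\X'Y\|_2^2-n^2(\kappa_2+c\sigma^2)}{n^{3/2}}\ \convd\ \N(0,s^2)
\end{equation}
holds if and only if
\begin{equation}\label{rate}
p-cn=o(n^{1/2}).
\end{equation}
\end{Theorem}

\begin{Remark}
Theorem~2.2 of \citet{JL} assumes in addition that $\sup_j|\beta_j|j^\alpha<\infty$ for some $\alpha>1/2$, which we do not need. It omits \eqref{rate}, but its proof uses this condition when replacing $p/n$ by $c$, and the statement fails without it. For example, if $\beta=0$, $c=1$ and $p=n+\lfloor n^{3/4}\rfloor$, the left-hand side of \eqref{clt2} equals $T_n+\sigma_\varepsilon^2\lfloor n^{3/4}\rfloor n^{-1/2}$, which tends to infinity in probability.
\end{Remark}

\section{Properties of the projected predictors}\label{sec:proj}

Set $\mu:=\E(y_1X_1)=\Sigma\beta$, so that $\|\mu\|_2^2=\kappa_{2,p}$ and $\mu'\Sigma\mu=\kappa_{3,p}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^p$ onto $\operatorname{span}\{\mu,\Sigma\mu\}$, and let $P:=I_p-\Pi$. The rank of $\Pi$ may be $0$, $1$ or $2$. Note that $Y\neq0$ almost surely.

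\begin{Proposition}\label{pr:proj}
{\rm (i)} The vector $G:=P\X'Y/\|Y\|_2$ is independent of $(Y,\X\mu)$, and $G\eqd PX_1$.

\noindent{\rm (ii)} $\E\|\Pi X_1\|_2^4\le12\|\Sigma\|^2$.
\end{Proposition}

\begin{proof}
(i) We have
\[
\Cov(PX_i,\beta'X_i)=P\mu=0,\qquad \Cov(PX_i,\mu'X_i)=P\Sigma\mu=0 .
\]
Uncorrelated jointly normal vectors are independent. Hence $(PX_1,\dots,PX_n)$ is independent of $(\X\beta,\X\mu,\varepsilon)$, and so of $(Y,\X\mu)$. Given $(Y,\X\mu)$, the vector
\[
G=\sum_{i=1}^n\frac{y_i}{\|Y\|_2}\,PX_i
\]
is thus a linear combination of i.i.d.\ centered normal vectors, with fixed coefficients whose squares sum to one. Its conditional law is that of $PX_1$, whatever the value of $(Y,\X\mu)$.

(ii) In an orthonormal basis of the range of $\Pi$, we have $\|\Pi X_1\|_2^2=a^2+b^2$, where $a,b$ are centered normal variables (possibly zero) with variances at most $\|\Sigma\|$. Now use $(a^2+b^2)^2\le2a^4+2b^4$.
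\end{proof}

\section{Two auxiliary lemmas}\label{sec:aux}

The first lemma contains everything that Theorem~\ref{th:1} requires of the KMS matrix.

\begin{Lemma}\label{lem:KMS}
{\rm (i)} $\|\Sigma\|\le M_\rho:=(1+|\rho|)/(1-|\rho|)$, $\tr\Sigma=p$ and $p^{-1}\tr\Sigma^2\to\tau$.

\noindent{\rm (ii)} If $\sum_j\beta_j^2<\infty$, then each $\kappa_{r,p}$ has a finite limit as $p\to\infty$.
\end{Lemma}

\begin{proof}
(i) The matrix $\Sigma$ is symmetric with unit diagonal, and its absolute row sums are at most $\sum_{m\in\mathbb Z}|\rho|^{|m|}=M_\rho$. Also, $p^{-1}\tr\Sigma^2=\sum_{|m|<p}(1-|m|/p)\rho^{2|m|}\to\tau$.

(ii) Multiplying out,
\begin{equation}\label{series}
\kappa_{r,p}=\sum_{j_0,\dots,j_r=1}^p\beta_{j_0}\beta_{j_r}\,\rho^{|j_0-j_1|+\dots+|j_{r-1}-j_r|}.
\end{equation}
Taking absolute values termwise replaces $\beta_j$ by $|\beta_j|$ and $\rho$ by $|\rho|$. By (i), the resulting sum is at most $M_\rho^r\sum_j\beta_j^2$ for every $p$. So \eqref{series} is a partial sum of an absolutely convergent series.
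\end{proof}

The second lemma is a special case of Lyapunov's theorem \citep[Theorem~27.3]{B95}, the Lyapunov ratio being $O(n^{-1/2})$. For $v=0$ it follows from Chebyshev's inequality.

\begin{Lemma}\label{lem:Lyap}
For each $n$, let $\xi_{n,1},\dots,\xi_{n,m_n}$ be independent and centered, where $m_n=O(n)$. If $\sup_{n,k}\E|\xi_{n,k}|^3<\infty$ and $n^{-1}\sum_k\Var(\xi_{n,k})\to v$, then $n^{-1/2}\sum_k\xi_{n,k}\convd\N(0,v)$.
\end{Lemma}

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Let $D:=\X'Y-n\mu=\sum_{i=1}^n(y_iX_i-\mu)$. Since $P\mu=0$, we have $PD=\|Y\|_2\,G$. Expanding the square and applying Pythagoras' theorem to $D$ gives
\[
\|\X'Y\|_2^2=n^2\kappa_{2,p}+2n\mu'D+\|Y\|_2^2\,\|G\|_2^2+\|\Pi D\|_2^2 .
\]
Put $c_n:=p/n$ and $w_i:=2\mu'X_i+c_ny_i$, so that
\[
2n\mu'D+p\big(\|Y\|_2^2-n\sigma_p^2\big)=n\sum_{i=1}^n(y_iw_i-\E y_iw_i).
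\]
The last two displays yield the exact identity
\begin{equation}\label{split}
T_n=A_n+\frac{\|Y\|_2^2}{n}\,B_n+R_n,
\end{equation}
where
\[
A_n:=\frac1{\sqrt n}\sum_{i=1}^n(y_iw_i-\E y_iw_i),\qquad
B_n:=\frac{\|G\|_2^2-p}{\sqrt n},\qquad
R_n:=\frac{\|\Pi D\|_2^2}{n^{3/2}} .
\]
Here $A_n$ is a function of $(Y,\X\mu)$ and $B_n$ is a function of $G$. By Proposition~\ref{pr:proj}(i), \emph{$A_n$ and $B_n$ are independent for every $n$.}

We start with $A_n$. The pairs $(y_i,w_i)$ are i.i.d.\ centered normal, with
\[
\E y_1^2=\sigma_p^2,\qquad
\E y_1w_1=2\kappa_{2,p}+c_n\sigma_p^2,\qquad
\E w_1^2=4\kappa_{3,p}+4c_n\kappa_{2,p}+c_n^2\sigma_p^2 .
\]
These quantities converge, so $\E|y_1w_1|^3\le C$. By the formula for normal fourth moments,
\begin{align*}
\Var(y_1w_1)&=\E y_1^2\,\E w_1^2+(\E y_1w_1)^2\\
&\to\ 4\kappa_2^2+4\sigma^2(2c\kappa_2+\kappa_3)+2c^2\sigma^4\ =:\ v .
\end{align*}
Lemma~\ref{lem:Lyap} gives $A_n\convd\N(0,v)$.

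For $B_n$, the two parts of Proposition~\ref{pr:proj} give
\[
B_n\ \eqd\ \frac{\|X_1\|_2^2-\|\Pi X_1\|_2^2-p}{\sqrt n}
\ =\ \frac1{\sqrt n}\sum_{k=1}^p\lambda_k(Z_k^2-1)+o_P(1).
\]
Here the $\lambda_k$ are the eigenvalues of $\Sigma$, which sum to $p$. The $Z_k$ are the standardized coordinates of $X_1$ in an orthonormal eigenbasis, and are i.i.d.\ $\N(0,1)$. By Lemma~\ref{lem:KMS}(i), $\lambda_k\le M_\rho$ and $n^{-1}\sum_k2\lambda_k^2\to2c\tau$. Lemma~\ref{lem:Lyap} gives $B_n\convd\N(0,2c\tau)$.

For $R_n$, note that $\Pi D$ is a sum of $n$ i.i.d.\ centered vectors. By the Cauchy--Schwarz inequality and Proposition~\ref{pr:proj}(ii),
\[
\E|R_n|\le n^{-1/2}\,\E\big(y_1^2\,\|\Pi X_1\|_2^2\big)\le Cn^{-1/2}\to0 .
\]

Lastly, $\|Y\|_2^2/n$ has mean $\sigma_p^2$ and variance $O(1/n)$, so $\|Y\|_2^2/n\convP\sigma^2$. By \eqref{split}, $T_n=A_n+\sigma^2B_n+o_P(1)$. Since $A_n$ and $B_n$ are independent, $T_n\convd\N(0,v+2c\tau\sigma^4)$, and this variance is \eqref{s2}.
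\end{proof}

\begin{Remark}
The form of $\Sigma$ and $\beta$ entered only through the conclusions of Lemma~\ref{lem:KMS}. Thus \eqref{clt1}--\eqref{s2} hold for any positive definite $\Sigma$ and any $\beta$, both depending on $p$, provided that $\|\Sigma\|=O(1)$, $\tr\Sigma=p$, and that $p^{-1}\tr\Sigma^2$ and $\beta'\Sigma^r\beta$ have finite limits $\tau$ and $\kappa_r$, $r=1,2,3$.
\end{Remark}

For Theorem~\ref{th:2} we also need to know how fast the series \eqref{series} converges.

\begin{Lemma}\label{lem:tail}
If $\sum_j\beta_j^2<\infty$, then for $r=1,2,3$,
\[
|\kappa_r-\kappa_{r,p}|\le C\Big(\sum_{j>p/2}\beta_j^2+|\rho|^{p/4}\Big).
\]
\end{Lemma}

\begin{proof}
The difference $\kappa_r-\kappa_{r,p}$ is the sum of those terms of the infinite series in which some index exceeds $p$. We split them into two groups and use the bound on absolute sums from the proof of Lemma~\ref{lem:KMS}(ii).

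The terms whose indices all exceed $p/2$ contribute at most $M_\rho^r\sum_{j>p/2}\beta_j^2$ in absolute value. Every other term has one index above $p$ and another at most $p/2$. Its exponent $L=|j_0-j_1|+\dots+|j_{r-1}-j_r|$ therefore exceeds $p/2$, and $|\rho|^L\le|\rho|^{p/4}q^L$ with $q:=|\rho|^{1/2}<1$. These terms contribute at most $|\rho|^{p/4}M_q^r\sum_j\beta_j^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
The left-hand side of \eqref{clt2} equals $T_n+d_n$, with the nonrandom shift
\[
d_n:=\sqrt n\,(\kappa_{2,p}-\kappa_2)+c_n\sqrt n\,(\kappa_{1,p}-\kappa_1)+\sigma^2\,\frac{p-cn}{\sqrt n}.
\]
By Lemma~\ref{lem:tail} and the tail assumption, the first two terms tend to zero. So \eqref{rate} is equivalent to $d_n\to0$, and in that case \eqref{clt2} follows from Theorem~\ref{th:1}. Otherwise $d_n$ has a nonzero limit $d\in[-\infty,\infty]$ along some subsequence. Along it, $T_n+d_n$ converges in law to $\N(d,s^2)$ if $d$ is finite, and is not tight if $d$ is infinite. Either way \eqref{clt2} fails.
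\end{proof}

\section{Approximate sparsity: two examples}\label{sec:ex}

For the coefficients $\beta_j=j^{-1}$ studied by \citet[Section~6]{JL}, we have $\sum_{j>p}\beta_j^2\le p^{-1}$. Hence \eqref{clt2} holds exactly when \eqref{rate} does, and in particular for $p=\lfloor cn\rfloor$.

Now let $\beta_j=j^{-1/3}$ when $j$ is a power of two, and $\beta_j=0$ otherwise. Then $\sup_j|\beta_j|j^\alpha=\infty$ for every $\alpha>1/2$, so the pointwise assumption of \citet{JL} fails. Summing a geometric series gives $\sum_{j>p}\beta_j^2=O(p^{-2/3})$, so Theorem~\ref{th:2} still applies.

\begin{thebibliography}{99}

\bibitem[Bhattacharya and Ghosh(1992)]{BG}
R.~N. Bhattacharya and J.~K. Ghosh.
A class of $U$-statistics and asymptotic normality of the number of $k$-clusters.
\emph{Journal of Multivariate Analysis}, 43:300--330, 1992.

\bibitem[Billingsley(1995)]{B95}
P.~Billingsley.
\emph{Probability and Measure}, 3rd edition. Wiley, New York, 1995.

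\bibitem[Chatterjee(2009)]{C09}
S.~Chatterjee.
Fluctuations of eigenvalues and second order Poincar\'e inequalities.
\emph{Probability Theory and Related Fields}, 143:1--40, 2009.

\bibitem[Chen et~al.(2024)]{CLM}
X.~Chen, L.~Liu and R.~Mukherjee.
Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics.
arXiv:2408.06103, 2024.

\bibitem[Dicker(2012)]{D12}
L.~H. Dicker.
Residual variance and the signal-to-noise ratio in high-dimensional linear models.
arXiv:1209.0012, 2012.

\bibitem[Dicker(2014)]{D14}
L.~H. Dicker.
Variance estimation in high-dimensional linear models.
\emph{Biometrika}, 101:269--284, 2014.

\bibitem[Hu et~al.(2025)]{HLL}
X.~Hu, Z.~Li and X.~Li.
Signal-to-noise ratio inference for multivariate high-dimensional linear models.
arXiv:2506.10370, 2025.

\bibitem[Jokubaitis and Leipus(2022)]{JL}
S.~Jokubaitis and R.~Leipus.
Asymptotic normality in linear regression with approximately sparse structure.
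arXiv:2203.04154, March 2022. Journal version: \emph{Mathematics}, 10:1657, 2022.

\bibitem[Plan and Vershynin(2016)]{PV}
Y.~Plan and R.~Vershynin.
The generalized Lasso with non-linear observations.
\emph{IEEE Transactions on Information Theory}, 62:1528--1537, 2016.

\end{thebibliography}

\end{document}
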